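\documentclass[preprint]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remarks}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{Prior Information and the Practical Identifiability of High-dimensional
Linear Ordinary Differential Equation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large systems of ordinary differential equations (ODEs) are often fitted to one
noisy trajectory. Without prior information this inverse problem degenerates as
the dimension grows. We ask how much is gained by knowing the network, or more
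generally by knowing all but $s$ entries in a row of the system matrix.

For noise-free data, we give a min--max formula for the number of generic
trajectories needed to identify any linear system with any set of known entries.
For noisy data on a fixed time interval, we consider an arbitrary interaction
matrix with bounded absolute row sums, and assume that the degradation rates are
independent with bounded densities. One trajectory, whose initial coordinates
are bounded away from zero and infinity, then determines a row with known support
from a number of time points that does not depend on the dimension. The
underlying conditioning bound extends to analytic nonlinear systems.

Our main result gives the optimal error when, in addition to the random rates,
the $s$ unknown entries and the $m$ initial states are Gaussian, the row's own
degradation rate is known, and the interaction matrix has bounded spectral norm.
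With $n$ time points, the optimal relative mean squared error of the row is
\[
 \Big(1-\frac{m}{s}\cdot\frac{\log n}{2\log\log n}\Big)_+ +o(1),\qquad n\to\infty,
\]
uniformly in $m$, $s$, the dimension and the network. A two-stage ridge estimator
attains this error.
\end{abstract}

\end{frontmatter}

\section{Background and Introduction}

Consider $m$ solutions of a homogeneous linear ODE system, written as the columns
of a matrix:
\begin{equation}\label{eq:ode}
 DX(t)=AX(t),\qquad X(0)=X_0\in M_{d\times m},\qquad t\in[0,T].
\end{equation}
Here $D=\ud/\ud t$, and an apostrophe will denote transposition. The case of most
interest is $m=1$, where we write $\x(t)$ and $\x_0$. The data are
\begin{equation}\label{eq:obs}
 Y_h=X(t_h)+\sigma\epsilon_h,\qquad t_h=hT/n,\qquad h=1,\dots,n,
\end{equation}
where the $\epsilon_h$ have independent standard normal entries. The inverse
problem is to recover $A\in M_{d\times d}$.

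Stanhope, Rubin and Swigon \cite{stanhope} showed that one noise-free trajectory
determines $A$ exactly when $\x_0$ lies in no proper invariant subspace of $A$.
This holds for almost every pair $(A,\x_0)$. Qiu, Xu, Soltanalizadeh and Wu
\cite{qiu} showed that such a statement can be misleading in high dimension. They
introduced continuous identifiability scores, and proved that one of them tends to
zero as $d\to\infty$ for orthogonally invariant symmetric random systems. They
pointed to prior structural information as the remedy, and left the quantitative
theory of constrained systems, and of nonlinear systems, for future work. We study
the most common form of such information.

\begin{definition}[entrywise prior information]\label{def:prior}
Entrywise prior information consists of sets $S_1,\dots,S_d\subseteq\{1,\dots,d\}$
together with the values of all $A_{ij}$ with $j\notin S_i$. It is \emph{proper}
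at $X_0$ if $A$ is the only matrix that has these values and generates $X(t)$.
\end{definition}

A known network is the case in which all the given values are zero. Then $|S_i|$
is the in-degree of node $i$, counting a possible self-loop.

Angulo and colleagues \cite{angulo} related reconstruction under prior knowledge to
the kernel of a Gram matrix of the trajectory. Casolo, Becker and Kilbertus
\cite{casolo} showed that sparse random matrices are often unidentifiable when all
matrices are allowed as competitors. Boull\'e, Halikias, Otto and Townsend
\cite{boulle} proved a zero--one law for noise-free identification from one
experiment, and noted that it does not control the smallest singular value of the
recovery problem. On the statistical side, Wang and colleagues \cite{wang} treat
a fixed dimension. High-dimensional guarantees, such as those of Chen, Shojaie and
Witten \cite{chen}, \emph{assume} that Gram matrices along the trajectory are well
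conditioned. For stochastic differential equations the driving noise excites all
directions \cite{bento}, but Equation~\eqref{eq:ode} has no such excitation.

These results leave open whether prior information makes a large deterministic
system identifiable in practice, for which networks, and at what cost. In this
study we give three answers.

First, we settle the noise-free problem for generic initial states.
Theorem~\ref{thm:minmax} and Corollary~\ref{cor:number} give the dimension of the
unidentifiable class and the number of trajectories required, for every $A$ and
all entrywise prior information.

Secondly, we show that heterogeneous degradation rates remove the dependence on
the dimension. Let $A=M-\Gamma$, where $M$ is any matrix with bounded absolute row
sums and $\Gamma$ is diagonal with independent entries of bounded density. Let the
coordinates of $\x_0$ be bounded away from zero and infinity. Then a row with known
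support of size $s$ can be estimated, to fixed accuracy and confidence, from
$e^{O(s^2)}$ time points of one trajectory (Theorem~\ref{thm:free}). If only $s$ is
known, polynomially many time points in $d$ suffice for fixed $s$, and order $d^2$
can be necessary. Theorem~\ref{thm:nonlinear} extends the conditioning bound to
analytic nonlinear systems.

Thirdly, we determine the optimal error (Theorem~\ref{thm:law}). Here $M$ has
bounded spectral norm, the $s$ unknown entries of a row and the initial states are
Gaussian, and the degradation rate in that row is known. Each trajectory then
reveals asymptotically
\begin{equation}\label{eq:Kn}
 K_n:=\frac{\log n}{2\log\log n}
\end{equation}
of the $s$ unknown degrees of freedom, until all are used up. To leading order,
neither the dimension nor the rest of the network has any effect.

The last two results rest on one algebraic fact, Lemma~\ref{lem:det}. A minor of
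the Krylov matrix has low degree in each degradation rate, and has one coefficient
that does not depend on the network at all. Perturbing an arbitrary input at random
is the viewpoint of smoothed analysis \cite{spielman}. Combining rank-one
perturbations with fractional moments is familiar from random Schr\"odinger
operators \cite{aizenman}.

\section{Identifiability with Prior Information}\label{sec:exact}

\subsection{The Constrained Unidentifiable Class}

For a set $S$ of $s$ coordinates, let $P_S\in M_{s\times d}$ be the matrix that
selects them. Put $\mathcal H=L^2([0,T];\R^m)$ and define
\[
 Z_S:\R^s\to\mathcal H,\quad (Z_Sc)(t)=X(t)'P_S'c,\qquad
 \Sigma_S=Z_S^*Z_S=\int_0^T P_SX(t)X(t)'P_S'\,\ud t .
\]
For $m=1$, $\Sigma_S$ is a principal submatrix of the matrix $\Sigma_{\x\x}$ of
\cite{qiu}. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the
operator norm or the $L^2$ norm.

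A matrix $B$ generates $X(t)$ if and only if $(B-A)X(t)\equiv0$. This condition
separates over the rows. Hence the matrices that agree with the data and with the
prior information form an affine space of dimension
\begin{equation}\label{eq:class}
 \sum_{i=1}^d\big(|S_i|-\rank\Sigma_{S_i}\big).
\end{equation}
Since $X(t)$ is analytic, $\rank\Sigma_S=\rank P_S[X_0,AX_0,A^2X_0,\dots]$.

\begin{theorem}[Min--max formula]\label{thm:minmax}
Let $A\in M_{d\times d}$, $S$ and $m$ be arbitrary. For almost every $X_0$,
\begin{equation}\label{eq:minmax}
 \rank\Sigma_S=\min_q\big\{m\deg q+\rank\big(P_S\,q(A)\big)\big\},
\end{equation}
where $q$ ranges over monic real polynomials. No $X_0$ gives a larger rank.
\end{theorem}
\begin{proof}
See Section~\ref{sec:S-minmax}, Supplementary Text.
\end{proof}

Combining Equations~\eqref{eq:class} and \eqref{eq:minmax} gives the following.

\begin{corollary}\label{cor:number}
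Entrywise prior information is proper at almost every $X_0\in M_{d\times m}$ if
\[
 m\ \geqslant\ \max_i\ \max_{\deg q\geqslant1}\
 \frac{|S_i|-\rank\big(P_{S_i}q(A)\big)}{\deg q}.
\]
Otherwise it is proper at no $X_0\in M_{d\times m}$.
\end{corollary}

\begin{remark}
If no entry is known, this bound is the largest geometric multiplicity of an
eigenvalue, as in the classical theory. Only polynomials of degree less than $s$
matter in Equation~\eqref{eq:minmax}, so the criterion involves only nodes within
$s-1$ steps upstream of $S$. In control terms, the formula is the rank of an output
controllability matrix with fixed $A$ and generic inputs; compare \cite{murota},
where $A$ is generic on a pattern. For diagonalizable $A$ it is a formula of the
Rado--Lov\'asz type for generic points in subspaces \cite{lovasz}.
\end{remark}

\subsection{A 4-Dimensional Example}

\begin{example}
Let $Dx_1=0$, $Dx_2=x_1$, $Dx_3=2x_1$ and $Dx_4=x_2+x_3$. The kernel of $A$ has
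dimension two, so without prior information no single trajectory identifies $A$.
If the network is known, the only set with more than one element is $S_4=\{2,3\}$.
The minimum in Equation~\eqref{eq:minmax} is $2$, and one generic trajectory is
enough. Now suppose that we are unsure whether node $1$ acts directly on node $4$,
so that $S_4=\{1,2,3\}$. The polynomial $q(z)=z$ gives the value $m+1$, and two
trajectories are needed.
\end{example}

\section{Practical Identifiability for High-dimensional Systems}\label{sec:practical}

From now on $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ satisfies the following
assumption, for some fixed $\rho\in(0,1]$.
\begin{itemize}
\item[(H)] The $\gamma_j$ are independent, take values in $[0,1]$, and have
densities bounded by $1/\rho$.
\end{itemize}
For example, they may be uniform on a short interval $[0,\rho]$. Any fixed baseline
rates can be included in the interaction matrix. The measurement errors are
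independent of everything else. The letter $C$ denotes constants that depend only on
$T,\sigma,\rho$ and the bounds $L,b$ below.

Our estimators are two-stage methods. In the first stage we fit each entry of $X(t)$
by least squares with a polynomial of degree less than $J:=\lceil\log n\rceil$. We
denote the result by $\hat X(t)$, or by $\hat\x(t)$ when $m=1$.

\subsection{A Dimension-free Bound}

\begin{theorem}\label{thm:free}
Let $m=1$ and $A=M-\Gamma$, where $\Gamma$ satisfies (H). Let $M$ and $\x_0$ be
deterministic, with $\max_i\sum_j|M_{ij}|\leqslant L$ and
$0<b\leqslant|x_{0,j}|\leqslant1$ for all $j$. Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] For every set $S$ of size $s$, with probability at least $1-\delta$,
\[
 \lambda_{\min}(\Sigma_S)\geqslant e^{-Cs^2}\delta^{Cs}.
\]
\item[(b)] Suppose that $N$ sets of size at most $s$ are given, and that one of them
contains $i$ and the support of row $i$ of $M$. Let $a'$ be row $i$ of $A$. Let
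$\hat a$ minimize $\|D\hat x_i-c'\hat\x\|$ over vectors $c$ that are supported in one
of these sets and satisfy $\sum_j|c_j|\leqslant L+1$. If $n\geqslant C$, then with
probability at least $1-\delta$,
\[
 |\hat a-a|\leqslant e^{Cs^2}\Big(\frac N\delta\Big)^{Cs}\,\frac{(\log n)^3}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:S-free}, Supplementary Text.
\end{proof}

A known network corresponds to $N=1$, and then $d$ does not appear. If we know only
that the row has at most $s$ nonzero entries, we take $N\leqslant d^s$, and
$d^{O(s^2)}$ time points suffice for fixed accuracy and confidence. A power of $d$
cannot be avoided in that case.

\begin{example}
Let $\x_0=(1,\dots,1)'$, and let the only nonzero entry of $M$ be $M_{dj}=1$, where
$j$ is uniform on $\{1,\dots,d-1\}$. Given $\Gamma$, the density $p_g$ of the data
depends on $j$ only through $g=\gamma_j$, and only through the coordinate $x_d$.
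Since $|\partial_gx_d(t)|\leqslant T^2$, we have
$\int|\partial_gp_g|\leqslant T^2\sqrt n/\sigma$. Any method therefore finds $j$ with
probability at most
\[
 \frac1{d-1}\int\sup_{0\leqslant g\leqslant1}p_g\ \leqslant\
 \frac{1+T^2\sqrt n/\sigma}{d-1}.
\]
So order $d^2$ time points are needed to locate a single regulator.
\end{example}

\subsection{The Optimal Estimation Error}\label{sec:law}

Fix a row $i$ and a set $S$ of size $s\geqslant1$. Write $P=P_S$ and $Z=Z_S$, and let
\begin{equation}\label{eq:model}
 A=B+\mathbf e_i\theta'P,\qquad B=M-\Gamma,\qquad \theta\sim N(0,I_s/s).
\end{equation}
Row $i$ of $B$, which includes $\gamma_i$, is the prior information. The vector
$\theta$ is unknown. Since $E|\theta|^2=1$, the risk $E|\hat\theta-\theta|^2$ is a
relative mean squared error.

The function $g(t)=DX(t)'\mathbf e_i-X(t)'B'\mathbf e_i$ equals $Z\theta$. This
suggests the following second stage. If $m>\lceil s/K_n\rceil$, keep only
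$\lceil s/K_n\rceil$ trajectories. Define $\hat Z$ and $\hat g$ by substituting
$\hat X$ for $X$, and set
\begin{equation}\label{eq:ridge}
 \hat\theta=(\lambda I+\hat Z^*\hat Z)^{-1}\hat Z^*\hat g,\qquad
 \hat w=\frac\lambda s\tr(\lambda I+\hat Z^*\hat Z)^{-1},\qquad
 \lambda=\frac{sJ^6}{n}.
\end{equation}
Neither quantity uses the other rows of $A$ or the value of $X_0$. The number
$\hat w\in[0,1]$ serves as an identifiability score for the constrained problem.

\begin{theorem}[Universal error law]\label{thm:law}
In Model~\eqref{eq:model}, let $M$ be deterministic with $\|M\|\leqslant L$. Let
$\Gamma$ satisfy (H), let $X_0$ have independent standard normal entries, and let
$\Gamma,X_0,\theta$ be independent. Put
\[
 R_n=\Big(1-\frac{mK_n}{s}\Big)_+ .
\]
There is a sequence $\varepsilon_n\to0$, depending only on $L,\rho,T,\sigma$, such
that the following hold for all $n\geqslant C$ and all $d,m,s,i,S,M$.
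\begin{enumerate}
\item[(a)] Every estimator of $\theta$ has risk at least $R_n-\varepsilon_n$, even if
it is given $M$, $\Gamma$ and $X_0$.
\item[(b)] The estimator and the score in Equation~\eqref{eq:ridge} satisfy
\[
 E|\hat\theta-\theta|^2\leqslant R_n+\varepsilon_n,\qquad
 |E\hat w-R_n|\leqslant\varepsilon_n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:S-upper} and \ref{sec:S-lower}, Supplementary Text.
\end{proof}

\begin{remark}
The matrix $M$ may be directed, nonnormal, sparse or dense. Node $i$ may feed back
into its own regulators, so that the design $Z$ depends on $\theta$.

If $s/m\to\infty$ and $\log n\sim2\alpha\,(s/m)\log(s/m)$ with $\alpha>0$, the optimal
risk tends to $(1-\alpha)_+$. For $m=1$ and $s=d$, the whole row is unknown, and a
vanishing error requires $\log n\geqslant(2-o(1))\,d\log d$. Prior information
replaces $d$ by $s$, and additional trajectories replace $s$ by $s/m$.

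Assumption (H) cannot simply be dropped. If $M=\Gamma=0$ and $i\notin S$, the
regulators are constant in time, and the risk is at least $1-m/s$ for every $n$.
\end{remark}

\subsection{Nonlinear Systems}

Suppose that one equation of a nonlinear system is a linear combination of known
functions $\phi=(\phi_1,\dots,\phi_s)'$ of $p$ coordinates, say the first $p$. Its
coefficients are identifiable when the Gram matrix of $\phi$ along the trajectory is
invertible \cite{stanhope,angulo}. Under (H), this matrix is well conditioned
regardless of the rest of the system.

\begin{theorem}\label{thm:nonlinear}
Let $\xi\in[-1,1]^p$ have no zero coordinate. Let $\phi_1,\dots,\phi_s$ be linearly
independent real analytic functions on an open box containing $0$ and $\xi$. For every
$\delta>0$ there are $T_0,c_0>0$, depending only on $\phi,\xi,L,\rho,\delta$, with the
following property. Let $d\geqslant p$, and let $\x_0\in[-1,1]^d$ begin with $\xi$. Let
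$F$ be a real vector field whose components extend holomorphically, with modulus at
most $L$, to the unit polydisc around $\x_0$. If $\Gamma$ satisfies (H), then with
probability at least $1-\delta$ the solution of $D\x=F(\x)-\Gamma\x$, $\x(0)=\x_0$,
satisfies
\[
 \lambda_{\min}\Big(\int_0^{T_0}\phi(\x(t))\phi(\x(t))'\,\ud t\Big)\geqslant c_0 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:S-free}, Supplementary Text.
\end{proof}

\section{Conclusions}

The loss of identifiability in high dimension described in \cite{qiu} can be repaired
by structural prior information. When the degradation rates are heterogeneous, the
cost of estimating a row is governed by the number of its unknown entries. In the
Gaussian model, the optimal error depends to leading order only on $mK_n/s$. Since
$K_n$ grows very slowly, halving the list of candidate regulators, or doubling the
number of trajectories, is asymptotically worth as much as squaring the number of
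time points.

Some limitations should be noted. The time horizon is fixed, and the term
$\varepsilon_n$ produced by our proof decays very slowly, so Theorem~\ref{thm:law}
should not be used as a numerical approximation for small $n$. The sharp law concerns
the average over Gaussian $\theta$. For an arbitrary fixed row we prove only the
sufficient sample size $e^{O(s^2)}$, and we do not know whether $e^{O(s\log s)}$ is
always enough. Finally, the dimension-free bounds hold for each given row, and thus
for most rows, but not for all rows at once.

\pagebreak
\begin{center}\textbf{\large Supplementary Text}\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{The Min--max Formula}\label{sec:S-minmax}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Write $P=P_S$. For an $A$-invariant subspace $V$ and $U=(u_1,\dots,u_m)\in V^m$, define
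\[
 \mathcal T_U:\R[z]^m\to\R^s,\qquad
 \mathcal T_U(p_1,\dots,p_m)=P\sum_{a=1}^m p_a(A)u_a .
\]
Let $\varrho(V)$ be the largest rank of $\mathcal T_U$. It is attained outside a proper
algebraic subset of $V^m$. Since $\rank\Sigma_S=\rank\mathcal T_{X_0}$, it suffices to
prove that
\[
 \varrho(V)=\min_q\{m\deg q+\dim Pq(A)V\}.
\]
Dividing each $p_a$ by $q$ gives ``$\leqslant$''. We find a polynomial that gives
equality by induction on $\dim V$. The case $V=\{0\}$ is trivial.

The minimal polynomial $\mu$ of $A|_V$ has finitely many monic divisors. We can
therefore choose $U$ such that $\rank\mathcal T_{q(A)U}=\varrho(q(A)V)$ for every such
divisor $q$, including $q=1$. Let $H$ be the image of $\mathcal T_U$, and set
\[
 \mathcal I=\{p\in\R[z]:\ Pp(A)V\subseteq H\}.
\]
Because $AV\subseteq V$, this is an ideal. It contains $\mu$, so its monic generator $q$
divides $\mu$. If $q=1$, then $H=PV$ and we are done. Otherwise $q(A)V\ne V$.

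We claim that $\ker\mathcal T_U\subseteq\mathcal I^m$. The argument is the standard one
for spaces of matrices of bounded rank \cite{flanders}. Let $\mathcal T_U\mathbf p=0$,
and suppose that $\mathcal T_{\tilde U}\mathbf p\notin H$ for some $\tilde U\in V^m$.
Choose $\mathbf p^1,\dots,\mathbf p^{\varrho(V)}$ whose images under $\mathcal T_U$ form
a basis of $H$. For small $\tau\ne0$, the vectors
$\mathcal T_{U+\tau\tilde U}\mathbf p^l$ together with
$\tau^{-1}\mathcal T_{U+\tau\tilde U}\mathbf p=\mathcal T_{\tilde U}\mathbf p$ are
linearly independent. This contradicts the definition of $\varrho(V)$. So
$\mathcal T_{\tilde U}\mathbf p\in H$ for all $\tilde U$. Taking $\tilde U$ with one
nonzero component proves the claim.

It follows that
\[
 \varrho(V)=\dim(\R[z]^m/\mathcal I^m)+\dim\mathcal T_U(\mathcal I^m)
 =m\deg q+\varrho(q(A)V).
\]
By induction, $\varrho(q(A)V)=m\deg\tilde q+\dim P\tilde q(A)q(A)V$ for some monic
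$\tilde q$. The product $q\tilde q$ gives equality for $V$.
\end{proof}

\section{Krylov Determinants and Two Analytic Estimates}\label{sec:S-tools}

\begin{lemma}\label{lem:det}
Let $M\in M_{d\times d}$ and $X_0\in M_{d\times m}$ be arbitrary, and let $A=M-\Gamma$.
Let $Q$ be the disjoint union of sets $Q_0,\dots,Q_{k-1}$ of $m$ coordinates each. Regard
\[
 \Delta=\det P_Q[X_0,AX_0,\dots,A^{k-1}X_0]
\]
as a polynomial in $(\gamma_j)_{j\in Q}$, with the other rates fixed. Then:
\begin{enumerate}
\item[(a)] the coefficient of $\prod_l\prod_{j\in Q_l}\gamma_j^{\,l}$ is
$\pm\prod_l\det(P_{Q_l}X_0)$;
\item[(b)] $\Delta$ has degree at most $k-1$ in each $\gamma_j$, $j\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j\in Q$, row $j$ of $A^lX_0$ is $(-\gamma_j)^l\mathbf e_j'X_0$ plus terms of
total degree less than $l$. So the part of $\Delta$ of total degree $mk(k-1)/2$ is the
same determinant with $A$ replaced by $-\Gamma$. Expand that determinant along its $k$
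blocks of columns. The terms correspond to ordered partitions of $Q$ into sets of size
$m$, and different partitions give different monomials. This proves (a).

(b) By continuity we may assume that $\mathbf e_j'X_0\ne0$. Write $v=\gamma_j$ and
$A=A_0-v\mathbf e_j\mathbf e_j'$. We work over the ring $\mathcal R=\R[z]/(z^k)$. Put
$G=(I-zA_0)^{-1}$ and $\mathcal X_v=(I-zA)^{-1}X_0$. After identifying $\mathcal R^m$
with $\R^{mk}$, $\Delta$ is the determinant of the rows of $\mathcal X_v$ indexed by $Q$.
Right multiplication by $U\in GL_m(\mathcal R)$ is block triangular on $\R^{mk}$, so it
multiplies this determinant by $(\det U(0))^k$.

The rank-one resolvent identity gives
\[
 \mathcal X_v=GX_0-\frac{vz}{1+vzG_{jj}}\,G\mathbf e_j\,(\mathbf e_j'GX_0).
\]
The row $\mathbf e_j'GX_0$ has an entry that is a unit of $\mathcal R$. Hence there is
$U\in GL_m(\mathcal R)$, independent of $v$, with $\mathbf e_j'GX_0U=(1,0,\dots,0)$. Only
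the first column of $\mathcal X_vU$ then depends on $v$. Multiply that column by
$1+vzG_{jj}$, which leaves the determinant unchanged. It becomes
\[
 y+vz\,(G_{jj}\,y-G\mathbf e_j),
\]
where $y$ is the first column of $GX_0U$. In the resulting real $mk\times mk$ matrix,
$k-1$ columns are affine in $v$ and all others are constant. This proves (b).
\end{proof}

\begin{lemma}\label{lem:ball}
Assume (H). Let $\Delta$ be a polynomial in $r$ of the rates, of degree at most
$k\geqslant1$ in each, that has a coefficient $a\ne0$. Then
\[
 E|\Delta|^{-1/(2k)}\leqslant C^r|a|^{-1/(2k)}.
\]
In particular $E\log|\Delta|\geqslant\log|a|-Crk$, and
$|\Delta|\geqslant|a|e^{-Crk}\delta^{2k}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $r=1$, and write $\Delta=a_0\prod_l(\gamma-z_l)$, with at most $k$ complex roots.
Then $|a|\leqslant|a_0|\prod_l(1+|z_l|)$. For every complex $z$,
\[
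 E\Big(\frac{1+|z|}{|\gamma-z|}\Big)^{1/2}\leqslant C .
\]
Indeed, the ratio is at most $3$ if $|z|\geqslant2$, and otherwise we use the bound on
the density. H\"older's inequality now gives the claim. For general $r$, integrate one
variable at a time, each time keeping the coefficient of the power that occurs in the
monomial of $a$. The last two statements follow from the inequalities of Jensen and Markov.
\end{proof}

The next lemma passes from derivatives at $t=0$ to the $L^2$ norm.

\begin{lemma}\label{lem:jet}
Let $f:\R\to\R^m$ be the restriction of an entire function, with
$|D^lf(0)|\leqslant H\Lambda^l$ for all $l$. For integers $1\leqslant K\leqslant\nu$,
\[
 \|f\|\geqslant\frac{C^{-\nu}}{K!}\max_{l<K}|D^lf(0)|
 -\sqrt T\,He^{\Lambda T}\frac{(\Lambda T)^\nu}{\nu!}.
\]
\end{lemma}

\begin{proof}
The orthonormal Legendre polynomial of degree $l$ on $[0,T]$ has coefficients at most
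$C^{l+1}$ in modulus. So every coefficient of a polynomial $p$ of degree less than $\nu$
has norm at most $C^\nu\|p\|$. Apply this to the Taylor polynomial of $f$ of degree
$\nu-1$. The second term bounds the remainder.
\end{proof}

Finally we record the error of the first stage. Let
$\|f\|_n^2=(T/n)\sum_h|f(t_h)|^2$, and let $\mathcal P$ be the orthogonal projection, in
this norm, onto polynomials of degree less than $J$.

\begin{lemma}\label{lem:smooth}
Let $n\geqslant C$. Let $f$ be a smooth $\R^m$-valued function, and let $\varphi$ be the
difference between $f$ and its Taylor polynomial of degree $J-1$ at $0$. For any errors
$e$ on the grid, the fit $\hat f=\mathcal P(f+e)$ satisfies
\[
 \|\hat f-f\|+\|D\hat f-Df\|\leqslant
 CJ^2\Big(\|\mathcal Pe\|_n+\sup_{[0,T]}|D\varphi|\Big).
\]
If the errors are independent $N(0,\sigma^2)$, then the $mJ$ coordinates of $\mathcal Pe$
in a $\|\cdot\|_n$-orthonormal basis are independent $N(0,\sigma^2T/n)$.
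\end{lemma}

\begin{proof}
Polynomials of degree less than $J$ satisfy the $L^2$ Markov inequality
$\|Dp\|\leqslant CJ^2\|p\|$ \cite{hille}. Therefore
\[
 \big|\|p\|_n^2-\|p\|^2\big|\leqslant\frac{2T}{n}\|p\|\,\|Dp\|\leqslant\tfrac12\|p\|^2
\]
for $n\geqslant C$. Now use $\hat f-f=\mathcal Pe+\mathcal P\varphi-\varphi$ and
$\sup|\varphi|\leqslant T\sup|D\varphi|$. The last statement follows from the rotation
invariance of the normal law.
\end{proof}

\section{Proof of the Dimension-free Bounds}\label{sec:S-free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Put $\Lambda=L+1$. Every entry of $A^l\x_0$ is at most $\Lambda^l$ in modulus.

(a) Let $W=P_S[\x_0,\dots,A^{s-1}\x_0]$. Apply Lemmas~\ref{lem:det} and \ref{lem:ball}
with $m=1$ and $r=k=s$. With probability at least $1-\delta$ we have
$|\det W|\geqslant b^se^{-Cs^2}\delta^{2s}$. Since $\|W\|\leqslant s\Lambda^s$, the least
singular value of $W$ is then at least $e^{-Cs^2}\delta^{2s}$. So for every unit vector
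$c$, the function $f=Z_Sc$ satisfies
\[
 \max_{l<s}|D^lf(0)|\geqslant e^{-u},\qquad u:=Cs^2+2s\log(1/\delta)\geqslant s^2 .
\]
Use Lemma~\ref{lem:jet} with $H=\sqrt s$, $K=s$ and $\nu\geqslant u$. Because
$s!\leqslant e^{u}$, its first term is at least $(Ce^2)^{-\nu}$. Its second term is at
most half of this once $\nu$ exceeds a constant $\nu_0$. Taking
$\nu=\max(\lceil u\rceil,\nu_0)$ gives $\|f\|\geqslant e^{-Cu}$, which is (a).

(b) Let $e_*=\|D\hat x_i-Dx_i\|+\Lambda\max_j\|\hat x_j-x_j\|$, where $j$ ranges over the
at most $sN$ coordinates in the given sets. For each coordinate, the Taylor remainder
satisfies $\sup|D\varphi|\leqslant(C/J)^J\leqslant1/n$. Lemma~\ref{lem:smooth} gives
$Ee_*\leqslant CsNJ^{5/2}/\sqrt n$. The vector $a$ is feasible and $Dx_i=a'\x$, so
\[
 \|(\hat a-a)'\x\|\leqslant e_*+\|D\hat x_i-\hat a'\hat\x\|
 \leqslant e_*+\|D\hat x_i-a'\hat\x\|\leqslant2e_* .
\]
The vector $\hat a-a$ is supported in one of $N$ deterministic sets of size at most $2s$.
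Apply (a) to each of them with failure probability $\delta/(2N)$, and apply Markov's
inequality to $e_*$ with failure probability $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
First let $F=0$, and fix positive, rationally independent rates
$\gamma^*\in\R^p$. The curve $(\xi_je^{-\gamma_j^*t})_{j\leqslant p}$ stays in the box for
$t\geqslant0$. For $c\ne0$, the function $c'\phi$ has a nonzero Taylor series
$\sum c_\alpha x^\alpha$ at the origin. For large $t$, its value along the curve is
\[
 \sum_\alpha c_\alpha\xi^\alpha e^{-t\,\alpha'\gamma^*}.
\]
The exponents are distinct, and the smallest one with $c_\alpha\ne0$ dominates. So this sum
does not vanish identically. The $\phi_j$ are thus linearly independent analytic functions
of $t$ along the curve. Hence there are orders $k_1<\dots<k_s$ such that
\[
 \Delta:=\det\big[D^{k_l}\phi_j(\x(t))\big|_{t=0}\big]_{j,l}
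\]
is nonzero for $F=0$ and the rates $\gamma^*$.

Now let $F$ be general, and condition on $\gamma_j$ for $j>p$. Along the flow, $D$ acts as
the operator $\sum_j(F_j-\gamma_jx_j)\partial_j$. So $D^k\phi_j$ is a polynomial of degree
at most $k$ in $\gamma_1,\dots,\gamma_p$, and its part of degree $k$ is
$(-\sum_{l\leqslant p}\gamma_lx_l\partial_l)^k\phi_j$. Consequently $\Delta$ has degree at
most $\sum k_l$, and its part of that degree is a nonzero polynomial that depends only on
$\phi$ and $\xi$. By Lemma~\ref{lem:ball}, $|\Delta|\geqslant c_1$ with probability at
least $1-\delta$, where $c_1>0$ does not depend on $d$ or $F$.

By Cauchy's estimate, the vector field is bounded and Lipschitz in the maximum norm on the
polydisc of radius $1/2$, with constants depending only on $L$. Picard iteration then gives
$T_0>0$, independent of $d$ and $F$, such that all functions $f=c'\phi(\x(t))$ with $|c|=1$
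are holomorphic and uniformly bounded on $|t|<2T_0$. In particular the entries of the
matrix defining $\Delta$ are bounded. On the event $|\Delta|\geqslant c_1$ we therefore have
$\max_l|D^{k_l}f(0)|\geqslant c_2>0$ for all these $f$. By Montel's theorem, the holomorphic
functions that satisfy the uniform bound and this last inequality form a compact family. None
of them vanishes identically on $[0,T_0]$, so their $L^2[0,T_0]$ norms are bounded below.
\end{proof}

\section{Achieving the Optimal Error}\label{sec:S-upper}

In this section and the next we use the setting of Theorem~\ref{thm:law}. All $o(1)$ terms
are uniform in $d,m,s,i,S,M$ and in the laws allowed by (H). Put $\Lambda=L+1+|\theta|$, so
that $\|A\|\leqslant\Lambda$.

We use two standard Gaussian estimates \cite{vershynin}. The operator norm of an
$a_1\times a_2$ standard normal matrix has $L^4$ norm at most $C(\sqrt{a_1}+\sqrt{a_2})$.
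Also $(E|\theta|^p)^{1/p}\leqslant1+C\sqrt{p/s}$ for $p\geqslant1$. Let $m\leqslant s$, and
let $V$ be one of $P$, $\mathbf e_i'$ and $\mathbf e_i'B$. Conditioning on $(\Gamma,\theta)$,
which is independent of $X_0$, gives
\begin{equation}\label{eq:moments}
\begin{gathered}
 \big(E[\|VA^lX_0\|^4\mid\Gamma,\theta]\big)^{1/4}\leqslant C\sqrt s\,\Lambda^l,\\
 \big(E\|VA^lX_0\|^4\big)^{1/4}\leqslant C\sqrt s\,\big(C+C\sqrt{l/s}\big)^l .
\end{gathered}
\end{equation}

Discarding trajectories as in Section~\ref{sec:law} does not change $R_n$. In this section
we may therefore assume that $m\leqslant\lceil s/K_n\rceil$. For large $n$ this gives
\begin{equation}\label{eq:msmall}
 m\leqslant s,\qquad (m-1)/s\leqslant1/K_n .
\end{equation}
Let $\Phi=\lambda(\lambda I+Z^*Z)^{-1}$, and define $\hat\Phi$ in the same way from $\hat Z$.
The proof has three steps. We bound $\tr\Phi$, compare it with $\theta'\Phi\theta$, and
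compare the latter with the risk.

\begin{lemma}\label{lem:trace}
$E\tr\Phi/s\leqslant R_n+o(1)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and let $K=\lfloor(1-\eta)K_n\rfloor$. Then
$2K\log K=(1-\eta+o(1))\log n$ and $(1-mK/s)_+\leqslant R_n+\eta+o(1)$. It suffices to show
that
\begin{equation}\label{eq:goal}
 E\tr\Phi/s\leqslant(1-mK/s)_++o(1).
\end{equation}
If $s>mK^2$, this follows from $\Phi\preceq I$. So assume that $s\leqslant mK^2$.

Let $k=\min(K,\lfloor s/m\rfloor)$ and $r=mk$. By Equation~\eqref{eq:msmall},
$1-r/s\leqslant(1-mK/s)_++1/K_n$. Choose $Q\subseteq S$ of size $r$, and let
\[
 W=m^{-1/2}P_Q[X_0,\dots,A^{k-1}X_0]
\]
have singular values $\varsigma_1,\dots,\varsigma_r$. An $m\times m$ standard normal matrix
$G$ satisfies
\[
 E\log|\det G|=\tfrac12\sum_{l=1}^mE\log\chi^2_l\geqslant\tfrac m2\log m-Cm .
\]
Condition on $\theta$, $X_0$ and the rates outside $Q$. Apply Lemmas~\ref{lem:det} and
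\ref{lem:ball} to the matrix $M+\mathbf e_i\theta'P$, and then average. This gives
$E\log|\det W|\geqslant-Crk$.

In the other direction, $E[\|W\|_F^2\mid\Gamma,\theta]\leqslant rk\Lambda^{2k}$. By concavity,
\[
 E\sum_j\log_+\varsigma_j\leqslant\frac r2E\log\big(1+\|W\|_F^2/r\big)\leqslant Crk .
\]
Subtracting the two estimates, we get $E\sum_j\log_+(1/\varsigma_j)\leqslant CsK$. Set
$u=K\sqrt{\log K}$. The number $N_0$ of singular values below $e^{-u}$ then satisfies
$EN_0\leqslant Cs/\sqrt{\log K}$.

Let $\mathcal E$ be the event that $\|PA^lX_0\|\leqslant\sqrt s\,(\log K)^{l+1}$ for all
$l\geqslant0$. We have $\Lambda\leqslant\frac12\log K$ except with probability $C/\log K$.
On that event, the first bound in Equation~\eqref{eq:moments} and Markov's inequality,
summed over $l$, bound the conditional probability of $\mathcal E^c$ by $C/\log K$. Hence
$\Pr(\mathcal E^c)=o(1)$.

Work on $\mathcal E$. Let $c$ be a unit vector in the span of the left singular vectors of
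$W$ with $\varsigma_j\geqslant e^{-u}$, extended by zero to $S$. The function $f=Zc$
satisfies $\sum_{l<k}|D^lf(0)|^2=m|W'c|^2$, so
\[
 \max_{l<K}|D^lf(0)|\geqslant\sqrt{m/K}\,e^{-u}\geqslant\sqrt s\,K^{-3/2}e^{-u}.
\]
Apply Lemma~\ref{lem:jet} with $\nu=2K$, $H=\sqrt s\log K$ and growth rate $\log K$. Its
first term is at least $\sqrt s\,e^{-(1+o(1))K\log K}$, and its second term is at most
$\sqrt s\,e^{-(2-o(1))K\log K}$. Therefore, for large $n$,
\[
 \|Zc\|^2\geqslant s\,n^{-1+\eta-o(1)}\geqslant\lambda n^{\eta/2}.
\]
Thus $Z^*Z$ has at least $r-N_0$ eigenvalues that are at least $\lambda n^{\eta/2}$, and
\[
 \tr\Phi\leqslant s-r+N_0+sn^{-\eta/2}\qquad\text{on }\mathcal E .
\]
Taking expectations proves Equation~\eqref{eq:goal}.
\end{proof}

Because of feedback, $\Phi$ depends on $\theta$, and the poorly resolved directions could in
principle align with $\theta$. The next lemma shows that on average they do not.

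\begin{lemma}\label{lem:stein}
$\big|E\,\theta'\Phi\theta-E\tr\Phi/s\big|\leqslant C\sqrt{m/s}$.
\end{lemma}

\begin{proof}
Condition on $\Gamma$ and $X_0$. Let $\partial_j=\partial/\partial\theta_j$, and let
$\mathbf f_j$ be the standard basis of $\R^s$. Put $\kappa(t)=Pe^{tA}\mathbf e_i$, so that
$|\kappa(t)|\leqslant e^{T\Lambda}$. For $c\in\R^s$, define an operator on $\mathcal H$ by
\[
 (\mathcal V_cf)(t)=\int_0^tc'\kappa(\tau)\,f(t-\tau)\,\ud\tau .
\]
Its Hilbert--Schmidt norm is at most $\sqrt m\,Te^{T\Lambda}|c|$. Duhamel's formula gives
\[
 \partial_jX(t)=\int_0^te^{\tau A}\mathbf e_i\,\mathbf f_j'PX(t-\tau)\,\ud\tau,
 \qquad\text{that is,}\qquad(\partial_jZ)c=\mathcal V_cZ\mathbf f_j .
\]
Since $\partial_j\Phi=-\lambda^{-1}\Phi\,[Z^*\partial_jZ+(\partial_jZ)^*Z]\,\Phi$, we obtain
$\operatorname{div}_\theta(\Phi\theta)=\tr\Phi-T_1-T_2$, where
\[
 T_1=\frac1\lambda\sum_j\langle Z\Phi\mathbf f_j,\ \mathcal V_{\Phi\theta}Z\mathbf f_j\rangle,
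 \qquad
 T_2=\frac1\lambda\Big\langle\sum_j\mathcal V_{\Phi\mathbf f_j}Z\mathbf f_j,\ Z\Phi\theta\Big\rangle .
\]

The operator $\Pi=\lambda^{-1}Z\Phi Z^*$ satisfies $0\preceq\Pi\preceq I$ and has rank at
most $s$. Hence
\[
 |T_1|=|\tr(\Pi\,\mathcal V_{\Phi\theta})|\leqslant\sqrt{sm}\,Te^{T\Lambda}|\theta| .
\]
For $T_2$, the symmetry of $\Phi$ gives
\[
 \Big(\sum_j\mathcal V_{\Phi\mathbf f_j}Z\mathbf f_j\Big)(t)
 =\int_0^t\big(Z\Phi\kappa(\tau)\big)(t-\tau)\,\ud\tau .
\]
By Minkowski's inequality, this function has norm at most $Te^{T\Lambda}\|Z\Phi\|$. As
$\|Z\Phi\|\leqslant\sqrt\lambda/2$, we get $|T_2|\leqslant Te^{T\Lambda}|\theta|/4$.

The partial derivatives of $\Phi\theta$ grow at most exponentially in $|\theta|$. So Gaussian
integration by parts \cite{stein} applies, and gives
$E\,\theta'\Phi\theta=s^{-1}E\operatorname{div}_\theta(\Phi\theta)$. The lemma follows from
$E(|\theta|e^{T\Lambda})\leqslant C$.
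\end{proof}

\begin{lemma}\label{lem:risk}
$E|\hat\theta-\theta|^2\leqslant E\,\theta'\Phi\theta+o(1)$ and $E|\hat w-\tr\Phi/s|=o(1)$.
\end{lemma}

\begin{proof}
Let $\zeta=(\|\hat Z-Z\|+\|\hat g-g\|)/\sqrt\lambda$. Apply Lemma~\ref{lem:smooth} to
$X(t)'V'c$, for $V$ as in Equation~\eqref{eq:moments} and all unit vectors $c$. The supremum
over $c$ of the noise term is at most $Cn^{-1/2}$ times the operator norm of a standard normal
matrix with at most $s$ rows and $mJ$ columns. Its $L^4$ norm is thus at most $C\sqrt{sJ/n}$.
The supremum of the remainder term is at most
\[
 \sum_{l\geqslant J}\|VA^lX_0\|\,\frac{T^{l-1}}{(l-1)!}.
\]
By Equation~\eqref{eq:moments}, this has $L^4$ norm at most
$\sqrt s\,(C/\sqrt J)^J\leqslant\sqrt s/n$. Since $\lambda=sJ^6/n$, we conclude that
$(E\zeta^4)^{1/4}\leqslant CJ^{-1/2}$.

By the triangle inequality, the norms $(\lambda|c|^2+\|Zc\|^2)^{1/2}$ and
$(\lambda|c|^2+\|\hat Zc\|^2)^{1/2}$ agree up to a factor $1+\zeta$. So
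$\hat\Phi\preceq(1+\zeta)^2\Phi$ and $\Phi\preceq(1+\zeta)^2\hat\Phi$. This gives
$|\hat w-\tr\Phi/s|\leqslant2\zeta+\zeta^2$, and proves the second claim.

For the first claim, write
\[
 \hat\theta-\theta=-\hat\Phi\theta+(\lambda I+\hat Z^*\hat Z)^{-1}\hat Z^*(\hat g-\hat Z\theta).
\]
We have $\hat\Phi^2\preceq\hat\Phi$ and
$\|(\lambda I+\hat Z^*\hat Z)^{-1}\hat Z^*\|\leqslant1/(2\sqrt\lambda)$. Using $g=Z\theta$, we
obtain
\[
 |\hat\theta-\theta|\leqslant(\theta'\Phi\theta)^{1/2}+2\zeta(1+|\theta|).
\]
Taking $L^2$ norms finishes the proof.
\end{proof}

We now combine the three lemmas to obtain
\begin{equation}\label{eq:upper}
 E|\hat\theta-\theta|^2\leqslant E\tr\Phi/s+o(1)\leqslant R_n+o(1).
\end{equation}
To check uniformity, it is enough to consider sequences of problems along which $s$ either
tends to infinity or stays bounded. If $s\to\infty$, then $m/s\to0$ by
Equation~\eqref{eq:msmall}, and the three lemmas give Equation~\eqref{eq:upper} directly. If
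$s$ is bounded, then $R_n=0$ for large $n$, and Lemma~\ref{lem:trace} gives $E\tr\Phi\to0$. In
that case $E\,\theta'\Phi\theta\leqslant(E|\theta|^4)^{1/2}(E\tr\Phi)^{1/2}\to0$, and
Lemma~\ref{lem:risk} applies.

\section{The Matching Lower Bound}\label{sec:S-lower}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) Now $m$ is arbitrary. Fix $\eta>0$ and let $K=\lceil(1+\eta)K_n\rceil$. Then
$(1-mK/s)_+\geqslant R_n-\eta-o(1)$. It suffices to assume that $s>mK$, and to show that every
estimator has risk at least $1-mK/s-o(1)$.

We give the estimator the additional information
\[
 \mathcal G=\big(\Gamma,\ X_0,\ \theta'PA^lX_0\ \text{for }0\leqslant l<K\big).
\]
The recursion $A^{l+1}X_0=BA^lX_0+\mathbf e_i\,\theta'PA^lX_0$ shows that $A^lX_0$ is
determined by $\Gamma$, $X_0$ and the first $l$ of these row vectors. So $\mathcal G$ reveals
$mK$ adaptively chosen linear forms in $\theta$. We condition on them successively, as in
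\cite{bolthausen}. Given $\mathcal G$, the vector $\theta$ is then Gaussian on an affine
subspace of some dimension $p\geqslant s-mK$, with variance $1/s$ in every direction of that
subspace. These directions are orthogonal to the columns of $PA^lX_0$ for $l<K$.

Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $\mathcal G$, with
system matrix $\tilde A$ and trajectories $\tilde X$. Then
$(\theta-\tilde\theta)'PA^lX_0=0$ for $l<K$, and
\[
 X(t)-\tilde X(t)=\int_0^te^{(t-\tau)\tilde A}\mathbf e_i\,
 (\theta-\tilde\theta)'PX(\tau)\,\ud\tau .
\]
It follows that
\[
 \sup_{t\leqslant T}\|X(t)-\tilde X(t)\|_F\leqslant
 Te^{T\|\tilde A\|}|\theta-\tilde\theta|\sum_{l\geqslant K}\|PA^lX_0\|\frac{T^l}{l!}.
\]
Both $\theta$ and $\tilde\theta$ have the law $N(0,I_s/s)$, so the factor in front of the sum
has bounded $L^4$ norm. Since $s\geqslant K$, Equation~\eqref{eq:moments} bounds the $L^4$ norm
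of the sum by
\[
 C\sqrt s\sum_{l\geqslant K}\frac{(C\sqrt{l/K})^l}{l!}\leqslant\sqrt s\,(C/K)^K .
\]
By convexity, the conditional mutual information $I(\theta;Y\mid\mathcal G)$ is at most the mean
Kullback--Leibler divergence between the laws of the data under $\theta$ and $\tilde\theta$. Thus
\[
 I(\theta;Y\mid\mathcal G)\leqslant\frac1{2\sigma^2}\sum_{h=1}^nE\|X(t_h)-\tilde X(t_h)\|_F^2
 \leqslant Cns\,(C/K)^{2K}=s\,n^{-\eta+o(1)} .
\]

Fix a value of $\mathcal G$, and let $I_{\mathcal G}$ be the mutual information between $\theta$
and $Y$ given this value. The Gaussian rate--distortion bound \cite{cover} states that every
estimator has conditional mean squared error at least
\[
 \frac ps\,e^{-2I_{\mathcal G}/p}\geqslant\frac{p-2I_{\mathcal G}}{s}.
\]
Averaging over $\mathcal G$ gives the lower bound $1-mK/s-o(1)$. Since $\eta$ was arbitrary,
(a) follows.

(b) The bound on the risk is Equation~\eqref{eq:upper}. Together with (a), that equation also
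gives $E\tr\Phi/s=R_n+o(1)$. The statement about $\hat w$ now follows from Lemma~\ref{lem:risk}.
\end{proof}

\end{document}
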